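# Robust H∞ Analysis with One Rate-Bounded Parameter Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the robust semidefinite program that bounds the $L_2$-gain of a linear parameter-varying system by a parameter-dependent quadratic storage function. When the rate of the parameter is bounded, this program contains the derivative of its functional variable. We prove that no algorithm decides whether its optimal value is less than one, and that none decides whether the true worst-case gain is less than one. This holds for quadratically stable systems of a fixed state dimension, whose matrices are polynomials of degree at most three, with rational coefficients, in a single parameter. Consequently, no computable function of the data bounds both the number of subregions and the degree needed for a certificate. Moreover, the largest tolerable rate of variation cannot be approximated.

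## 1. INTRODUCTION

Parameter-dependent Lyapunov functions turn many questions of robust control into robust semidefinite programs (robust SDPs) with a functional variable. Such a program is made finite-dimensional by taking the variable to be a polynomial [3] or a piecewise polynomial. Jennawasin and Oishi [10] combined the second choice with the sum-of-squares (SOS) technique and bounded the error in terms of the resolution of the division. They tested the method on robust $H_\infty$ analysis with constant parameters, and they named derivatives of the functional variable as a subject for future work.

The derivative appears as soon as the parameter moves. Consider the system
$$\dot x=A(\theta)x+B(\theta)w,\qquad z=C(\theta)x,\qquad \theta(t)\in[0,1],\quad |\dot\theta(t)|\le\rho, \tag{1}$$
where $A,B,C$ are polynomial matrices and $\theta(\cdot)$ is Lipschitz. Let $v_{\rm sys}(\rho)$ be the square of its $L_2$-gain, in the worst case over $\theta(\cdot)$. The standard upper bound [7], [18] is the optimal value $v_{\rm opt}(\rho)$ of
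$$\begin{aligned}&\text{minimize } v\\ &\text{subject to } P\succ O,\quad \begin{bmatrix}A^TP+PA\pm\rho P'+C^TC&PB\\ B^TP&-vI\end{bmatrix}\prec O,\quad\forall\theta\in[0,1].\end{aligned} \tag{2}$$
The variables are a number $v$ and a symmetric $C^1$ function $P(\theta)$, and both signs are imposed. Spline and gridding methods for such linear matrix inequalities (LMIs) go back to [18], [13] and are still being developed [19]. For polynomial solutions of related problems, see [1].

When one of these methods fails to certify a required performance level, one would like to know how far the division or the degree must be refined before giving up. For $\rho=0$ this can be settled in principle. The constraint can then be checked pointwise [3], so quantifier elimination decides feasibility.

We show that it cannot be settled for $\rho>0$. From any Turing machine we construct a system (1) such that $v_{\rm opt}(\rho)<1$ for every $\rho$ if the machine halts, and $v_{\rm sys}(1)=v_{\rm opt}(1)=1$ otherwise. The obstruction thus applies to every method of analysis, whether or not it uses LMIs.

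The closest earlier results concern other kinds of systems. Boundedness of trajectories is undecidable for arbitrarily switched linear systems, in discrete time [4] and in continuous time [20]. There the quadratic Lyapunov test is an ordinary SDP, and the difficulty lies in what that test misses. Stability problems for polynomial vector fields were recently shown to be undecidable [11], [15]. In our result the convex test itself is undecidable, although it consists of strict inequalities in one scalar parameter.

The proof borrows four ideas:

- the simulation of a machine by alternating sample-and-hold phases [5], [9], with growing gains that make the errors summable, as in [11];
- generic observability from one output [17], [8], of which we prove an algebraic version;
- moment relaxations of occupation measures [12];
- weak–strong uniqueness for measure-valued solutions [6].

The main new step, Lemma 9, shows that the single derivative in (2) forces every dual solution to be a moment matrix in many hidden variables.

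Section 2 prepares a duality statement. Section 3 states and proves the result, Section 4 gives an example, and Section 5 lists what remains open.

## 2. DUAL MEASURES OF A DIFFERENTIAL LMI

Let $F(\theta)$ and $H(\theta)$ be continuous matrices on $[0,\theta_0]$, and let $\rho>0$. We will reach (2) through the simpler inequality
$$F^TQ+QF\pm\rho Q'\prec(\theta_0-\theta)H^TH,\qquad\forall\theta\in[0,\theta_0], \tag{3}$$
in which $Q$ is a symmetric $C^1$ function with no sign constraint.

**Proposition 1.** Suppose that (3) has no solution. Then there are a nonzero positive semidefinite matrix measure $X$ and a symmetric matrix function $\Phi$ of bounded variation, both vanishing outside $[0,\theta_0]$, such that
$$-\Phi'=FX+XF^T\ \text{ on }\mathbb R,\qquad HX=O,\quad H\Phi=O\ \text{ on }(-\infty,\theta_0). \tag{4}$$

*Proof.* The pairs $(F^TQ+QF\pm\rho Q'-\lambda(\theta_0-\theta)H^TH)_\pm$, with $Q\in C^1$ and $\lambda\in\mathbb R$, form a linear space of continuous functions. By scaling, this space misses the open cone of negative definite pairs. The Hahn–Banach theorem gives positive semidefinite matrix measures $X_+,X_-$, not both zero, that annihilate the space.

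Varying $\lambda$ gives $HX_\pm=O$ on $[0,\theta_0)$. Put $X=X_++X_-$ and $\Phi=\rho(X_--X_+)$. Varying $Q$ gives the first equation of (4) in the sense of distributions. Since $\Phi'$ is a measure, $\Phi$ is a function of bounded variation. □

The measure $X$ may have atoms, and they correspond to the jumps of $\Phi$.

## 3. THE MAIN RESULT

### 3.1 An approximate problem and its error

We work in the following class of systems.

**Assumption 1.**
(a) The entries of $A,B,C$ are polynomials in $\theta$ with rational coefficients.
(b) $A+A^T\preceq-I$ and $BB^T\succeq I$ on $[0,1]$.

Let $\Delta$ be a division of $[0,1]$ into intervals, and let $\operatorname{rad}\Delta$ be their largest radius. Write $v(\Delta)$ for the optimal value of (2) over continuous functions $P$ that are affine on each interval. The constraints are then univariate polynomial matrix inequalities, which the SOS technique converts to LMIs without loss [1].

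In this class the error bound of [10] has an elementary analogue, in the spirit of [13]. We record it to show what the main theorem does not exclude.

**Proposition 2.** Under Assumption 1, for rational $\rho>0$, we have
$$0\le v(\Delta)-v_{\rm opt}(\rho)\le c\operatorname{rad}\Delta,$$
where $c$ is computable from the data and $\rho$.

*Proof.* Rounding the corners of a piecewise affine solution preserves the strict inequalities. This gives the lower bound.

Let $\beta\ge1$ bound the norms of $A,B,C$ and their derivatives. The pair $P=(\beta^2+2)I$, $\bar v=(\beta^2+2)^2\beta^2$ is feasible. Take any feasible pair with $v\le\bar v$. Averaging over the two signs gives $A^TP+PA+P^2/v\prec O$, so $\|P\|\le2\beta\bar v$. The upper left block then gives $\|P'\|\le4\beta^2\bar v/\rho$.

Replace $P$ by its piecewise affine interpolant, whose slope on each interval is the mean of $P'$. The new constraint matrix differs from the mean of the old one over that interval by at most $\varepsilon=c_1\operatorname{rad}\Delta$, with $c_1$ computable. Adding $2\varepsilon I$ to the interpolant and $(4\beta^2+1)\varepsilon$ to $v$ restores feasibility. □

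### 3.2 Undecidability of the performance test

**Theorem 3.** There are an integer $n$ and an algorithm that assigns to each Turing machine a system (1) of state dimension $n$, satisfying Assumption 1, with $\deg A\le3$ and $\deg B,\deg C\le1$, such that:

(i) if the machine halts on the empty input, then $v_{\rm opt}(\rho)<1$ for every $\rho>0$;

(ii) otherwise, $v_{\rm sys}(\rho)=v_{\rm opt}(\rho)=1$ for every $\rho\ge1$.

**Corollary 4.** For systems of this dimension and these degrees that satisfy Assumption 1, the following hold.

(a) Neither $v_{\rm opt}(1)<1$ nor $v_{\rm sys}(1)<1$ is decidable.

(b) No computable function of the data bounds both the number of subregions and the degree of some continuous piecewise polynomial solution of (2) with $v=\rho=1$, whenever a solution exists.

(c) No algorithm distinguishes the case that the rate margin $\sup\{\rho:v_{\rm opt}(\rho)<1\}$ is at most one from the case that it is infinite. The same is true with $v_{\rm sys}$.

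*Proof.* Parts (a) and (c) are immediate. Given a bound as in (b), the existence of the knots and the coefficients would be a first-order sentence over the reals. Such sentences are decidable [16], which contradicts (a). □

Thus the optimal value can be approximated at a known rate, but no computable resolution is fine enough to verify every specification that is met.

### 3.3 A proof of the main theorem

By Minsky's theorem [14], there is one two-counter machine with the following property. From any Turing machine one can compute an integer $j\ge0$ such that the counter machine halts from the counter values $(j,0)$ exactly when the Turing machine halts. We fix this counter machine. The theorem will follow from the next proposition.

**Proposition 5.** There are an integer $n$ and an algorithm that computes from $j$ a rational $\theta_0\in(0,1)$ and affine matrices $F(\theta)$, $H(\theta)$ with rational coefficients, $F$ being $n\times n$, such that:

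(i) if the machine halts on $j$, then (3) has a solution for every $\rho>0$;

(ii) otherwise, there are a function $\theta:\mathbb R\to[0,\theta_0]$ with $|\dot\theta|\le\theta_0$ and a nonzero solution of $\dot x=F(\theta)x$ that satisfies $(\theta_0-\theta)H(\theta)x=0$ and decays exponentially as $t\to\pm\infty$.

The proof has five steps. Steps 1 and 2 encode the machine in a polynomial flow on a sphere that is observable from one decreasing function. Step 3 makes this function the parameter of a linear system, and Step 4 selects the initial point. Step 5 analyzes the dual measures. Objects that do not depend on $j$ are fixed once, so only their existence has to be proved.

#### Step 1. A simulation that tolerates perturbations

In this step, norms are maximum norms and a prime denotes $d/d\tau$.

**Lemma 6.** There are a polynomial map $q:\mathbb R\times\mathbb R^r\to\mathbb R^r$ with rational coefficients, an integer $\tau_*$, and open sets $O_j\subset\mathbb R^{1+r}$ with the following properties.

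Membership of a rational point in $O_j$ is decidable, uniformly in $j$, and $O_j$ contains points with arbitrarily large first coordinate. The last equation of $u'=q(\tau,u)$ is $b'=b^2-b+\zeta_4^2$, where $b$ and $\zeta_4$ are coordinates of $u$.

Suppose that $\tau_0\ge\tau_*+j$, that $(\tau_0,u(\tau_0))\in O_j$, and that
$$\|u'-q(\tau,u)\|\le\tau^{-2}\quad\text{and}\quad b<3\qquad\text{on }[\tau_0,\tau_1).$$
Then $\|u\|\le\tau$ on this interval. If the machine halts on $j$, then $\tau_1<\infty$. Otherwise $b\le1/2$.

*Proof.* A configuration $\mathbf c\in\mathbb Z^4$ lists the instruction number, the two counters, and a flag that changes from 0 to 1 on halting. Halting configurations stay fixed. Let $\mathbf c_0,\mathbf c_1,\dots$ be the run on $j$.

The increment of a configuration depends only on the instruction and on which counters vanish. Within $1/4$ of an integer, the ramp $2(t-\frac14)_+-2(t-\frac34)_+$ equals 1 if the integer is positive and 0 otherwise. Hence there is a map $\Gamma$, polynomial in finitely many shifted ramps of the coordinates and independent of $j$, such that $\Gamma(\zeta)=\mathbf c_{i+1}-\mathbf c_i$ whenever $\|\zeta-\mathbf c_i\|\le1/4$.

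For $\xi\in\mathbb R^2$ and $\zeta,\eta\in\mathbb R^4$, consider
$$\xi_1'=-\xi_2,\quad \xi_2'=\xi_1,\quad \eta'=\tau(\xi_2)_+\bigl(\zeta+\Gamma(\zeta)-\eta\bigr),\quad \zeta'=\tau(-\xi_2)_+(\eta-\zeta). \tag{5}$$
Each positive part $l_+$ in (5) has an affine argument $l$. Replace it by a new variable $\sigma_l$ with
$$\sigma_l'=\tau^{20}\sigma_l(l-\sigma_l)+\tau^{10},$$
and append the equation for $b$. This defines $q$. The set $O_j$ is defined by $\tau>0$, by $0<\sigma_l-l_+<\tau^{-5}$, and by the requirement that $\xi,\zeta,\eta,b$ be at distance less than $1/10$ from $(0,1),\mathbf c_0,\mathbf c_0,0$, respectively.

Take $\tau_*$ large. Consider the maximal initial interval on which
$$0\le\sigma_l-l_+\le2\tau^{-5}\ \text{ for all } l,\qquad \|(\xi,\zeta,\eta)\|\le\tau .$$
On this interval (5) holds up to an error $2\tau^{-2}$, and $l'=O(\tau^3)$. If $\sigma_l=l_+$, then $\sigma_l'\ge\tau^{10}-1$. If $\sigma_l=l_++2\tau^{-5}$, then $\sigma_l'\le-3\tau^{10}+1$. So the bounds on $\sigma_l$ are never attained.

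The errors have total integral $O(1/\tau_0)$. Hence the zeros of $\xi_2$ cut time into phases of length between 1 and 4, and $\int|\xi_2|\,d\tau\ge1/2$ on each complete phase.

Suppose that $\zeta$ and $\eta$ are within $\varepsilon_i<1/5$ of $\mathbf c_i$ when a positive phase starts, at time $\tau$. During this phase $\zeta$ moves by $O(\tau^{-2})$, so $\zeta+\Gamma(\zeta)$ is within $\varepsilon_i+O(\tau^{-2})$ of $\mathbf c_{i+1}$. By variation of constants, $\eta$ stays within such a distance of the segment $[\mathbf c_i,\mathbf c_{i+1}]$. It ends within such a distance of $\mathbf c_{i+1}$, because its initial value then has weight at most $e^{-\tau/2}$. In the next phase $\eta$ is held and $\zeta$ follows it in the same way. Therefore
$$\varepsilon_{i+1}\le\varepsilon_i+O\bigl((\tau_0+2i)^{-2}\bigr),$$
and all $\varepsilon_i$ remain below $1/5$. Since $\|\mathbf c_i\|\le j+i+O(1)$, the bound $\tau$ is not attained by $\xi,\zeta,\eta$ or any $\sigma_l$. The maximal interval is thus all of $[\tau_0,\tau_1)$.

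Finally, $b'>0$ at $b=-1/2$. If the machine never halts, then $|\zeta_4|\le1/4$, so $b'<0$ at $b=1/2$. If it halts and $\tau_1=\infty$, then eventually $\zeta_4\ge3/4$ and $b'\ge1/4$, contrary to $b<3$. □

#### Step 2. An observable flow on a sphere

Let $\mathbb S$ be the unit sphere in $\mathbb R^{r+2}$, with coordinates $Y=(s,y,y_*)$, where $y\in\mathbb R^r$. Put $o=(0,0,1)$. Let $R$ be the algebra of polynomial functions on $\mathbb S$, and let $\mathfrak m$ be the ideal of polynomials vanishing at $o$. We regard vector fields as derivations.

Write $\|g\|_1$ for the sum of the absolute values of the coefficients of $g$. For an integer $m$ chosen below and $f\in\mathfrak m^{2m}$, define the seminorm
$$[f]=\inf\Bigl\{\sum\|g_{\beta\gamma}\|_1:\ f=\sum_{|\beta|=|\gamma|=m}g_{\beta\gamma}\,(Y-o)^\beta(Y-o)^\gamma\Bigr\}.$$
With $\omega=|Y-o|^{2m}$, we have $|f|\le[f]\,\omega$ on $\mathbb S$.

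**Lemma 7.** There are positive integers $m,k,\Lambda$, a polynomial vector field $D$ tangent to $\mathbb S$, and a polynomial $h$, both with rational coefficients, such that
$$\alpha_i=(1+D/\Lambda)^{i-1}h\quad(1\le i\le k),\qquad \vartheta=(1+D/\Lambda)^kh,\qquad N=-D\vartheta$$
have the following properties.

(a) $\vartheta(o)=0$, $N\in\mathfrak m^{2m}$, and $[N-(1-\vartheta^2)\omega]<1/4$.

(b) The subalgebras $\mathbb R[\alpha_1,\dots,\alpha_k]$ and $\mathbb R[\vartheta,D\vartheta,\dots,D^{k-1}\vartheta]$ have finite codimension in $R$.

(c) For each fixed $\bar\theta\in(0,1/2]$, one can compute from $j$ a rational point $Y_0\in\mathbb S$ with $0<\theta_0:=\vartheta(Y_0)<\bar\theta$ whose forward orbit behaves as follows. If the machine halts on $j$, the orbit reaches $\{\vartheta=0\}$ in finite time, with $N>0$ up to and including that time. Otherwise $0<\vartheta\le\theta_0$ and $0<N\le\theta_0$ at all times.

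*Proof.* **Construction and part (a).** Put $\kappa=\deg q+4$, $m=\kappa\deg q$, $M=2m(\kappa+1)$ and $k=2r+3$. Then
$$p(s,y)=s^{2m+\kappa-2}\bigl(q(1/s,\,y/s^\kappa)-\kappa s^{1-\kappa}y\bigr)$$
is a polynomial that vanishes at the origin.

Use $(s,y)$ as a chart near $o$. On $\{y=0\}$ we have $(1-s^2)\omega=s^{2m}\psi(s)$, where $\psi$ is analytic and $\psi(0)=1$. Let $\tilde p(s,y)$ be the Taylor polynomial of degree $M$ of $(\psi p-\omega sy)/y_*$. Its coefficients are rational. Define
$$D_0=-\omega\,(\partial_s-s\,Y\!\cdot\!\nabla)+\sum_i\tilde p_i\,(y_*\partial_{y_i}-y_i\partial_{y_*}),\qquad D=D_0+\bigl(\Omega(Y-o)\,Y\bigr)\!\cdot\!\nabla .$$
Here $\Omega(\cdot)$ is a skew-symmetric matrix of forms of one fixed degree, at least $\max\{M,\deg D_0\}$. The field $D$ is tangent to $\mathbb S$ and vanishes at $o$. Near $o$,
$$Ds=-(1-s^2)\omega+O(|Y-o|^M),\qquad Dy=\psi(s)p(s,y)+O(|Y-o|^M). \tag{6}$$

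Take $h=s+h_1$, where $h_1\in\mathfrak m^{2m}$ has degree at most $M_1=2m+4k+1$. Since $D$ preserves $\mathfrak m^{2m}$ and $Ds\in\mathfrak m^{2m}$, both $\vartheta-s$ and $N$ belong to $\mathfrak m^{2m}$.

The polynomials $N-(1-\vartheta^2)\omega$ and $Ds+(1-s^2)\omega$ have bounded degree. They depend polynomially on $(\Omega,1/\Lambda,h_1)$ and vanish when this triple is zero. So both have seminorm below $1/4$ when the triple is small. This gives (a), and
$$Ds\le-\omega/2\ \text{ where }|s|\le1/2,\qquad N\ge\omega/2\ \text{ where }|\vartheta|\le1/2. \tag{7}$$

**Part (b).** We choose $\Omega$ and then $h_1$ generically, that is, outside proper algebraic subsets. This leaves small rational choices. We use the usual dimension count. Suppose that, at each point of a complex variety of dimension $a$, a failure imposes $a'$ independent affine conditions on the coefficients being chosen. Then a generic choice fails nowhere if $a'>a$, and at finitely many points if $a'=a$.

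Let $V$ be the complex sphere, of dimension $r+1$. Let $V_\infty=\{Y\cdot Y=0\}$ be its projective quadric at infinity, of dimension $r$. The leading part of $D$ is $W=(\Omega(Y)Y)\cdot\nabla$.

For fixed $Y\ne0$, the vector $\Omega(Y)Y$ ranges over all of $Y^\perp$, which has dimension $r+1$. Hence, for generic $\Omega$, this vector vanishes nowhere on $V_\infty$ and is parallel to $Y$ at only finitely many points of $V_\infty$. In particular the zero set $E$ of $D$ in $V$ has no point at infinity, so it is finite. Fix $\Omega$ and $\Lambda$.

Let $\iota:V\to\mathbb C^k$ be either $(\alpha_1,\dots,\alpha_k)$ or $(\vartheta,\dots,D^{k-1}\vartheta)$. Its components are $k$ independent linear combinations of $h,Dh,\dots,D^{2k-1}h$.

We first show that $\iota$ is finite for generic $h_1$. Let $h_\infty$ be the part of $h$ of degree $M_1$, which is an arbitrary form of that degree. The leading forms of $\iota$ are nonzero multiples of $W^ih_\infty$ for $k$ consecutive values of $i<2k$. There are two kinds of points on $V_\infty$.

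- At the finitely many points where $\Omega(Y)Y$ is parallel to $Y$, Euler's identity shows that $W^ih_\infty(Y)$ is a nonzero multiple of $h_\infty(Y)$. This is generically nonzero.
- At any other point, take linear forms with $l_0(Y)=1$, $l_1(Y)=0$ and $Wl_1(Y)\ne0$. The forms $l_0^{M_1-i}l_1^i$ show that the functionals $h_\infty\mapsto W^ih_\infty(Y)$, $i<2k$, are independent.

As $k>r$, the leading forms generically have no common zero on $V_\infty$. Together with $Y\cdot Y$, they then generate all forms of high degree. Induction on the degree shows that $R\otimes\mathbb C$ is a finite module over $\mathbb C[\iota]$.

Next we show that $\iota$ is generically an injective immersion on $V\setminus E$. Given two points of this set, choose an affine function $l$ that vanishes at $o$ and at neither point. The polynomials $h_1=l^{2m}g$, with $\deg g\le4k+1$, attain arbitrary jets of order $2k$ at both points. Near each point, $D$ is a coordinate vector field in suitable local coordinates. Therefore equality of $\iota$ at the two points imposes $k$ independent conditions on $h_1$. So does the vanishing of $d\iota$ on a given tangent direction. Since $k>2(r+1)$, neither happens for generic $h_1$.

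Every fibre of $\iota$ over a point outside $\iota(E)$ is thus empty or a single reduced point. By Nakayama's lemma, the finite module $(R\otimes\mathbb C)/\mathbb C[\iota]$ is supported on the finite set $\iota(E)$. Hence it has finite dimension, which proves (b).

**Part (c).** Introduce $\tau=1/s$ and $u=y/s^\kappa$. Where $\tau$ is large and $\|u\|\le2\tau$, (6) gives
$$Ds=-s^{2m}\psi(s)\bigl(1+O(s^{2\kappa-4})\bigr),\qquad \frac{du}{d\tau}=q(\tau,u)+O(\tau^{-3}).$$
Enlarge $\tau_*$ as needed, independently of $j$. Rational points are dense in $\mathbb S$, so a search finds a rational $Y_0$ in the chart with $(\tau,u)\in O_j$ and $\tau>\tau_*+j$. By Lemma 6, its orbit stays in the region $\|u\|\le\tau$ as long as $b<3$. In this region $\vartheta=s+O(s^{2m})$ and $0<N=O(s^{2m})$. This proves the assertions on $\theta_0$ and on the non-halting case.

Suppose that the machine halts. Then $b=3$ at some time, when $s=s_1>0$. We claim that the orbit does not converge to $o$.

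Assume that it does. By (7), $s$ remains positive and decreasing. Since $D$ vanishes at $o$, the function $\omega$ changes by at most a constant factor in unit time. Integrating (7) over unit time therefore gives $\omega=O(s)$. In particular the orbit stays in the chart.

The last coordinate $y_r=s^\kappa b$ satisfies
$$Dy_r=\psi(s)s^{2m+\kappa-2}\bigl(b^2-b+\zeta_4^2-\kappa sb\bigr)+O(\omega^{\kappa+1}).$$
The first term is nonnegative while $b\ge2$, and the second is $O(s^\kappa|Ds|)$. So, while $b\ge2$,
$$y_r\ge3s_1^\kappa-O(s_1^{\kappa+1})>2s_1^\kappa .$$
This keeps $b>2$ forever and contradicts $y_r\to0$. The claim follows.

If $\vartheta$ stayed positive, (7) would give $\int\omega\,dt<\infty$, and the orbit would converge to $o$. Hence it reaches $\{\vartheta=0\}$ in finite time. It never meets the equilibrium $o$, so $N>0$ by (7). □

Let $S=\mathbb R[\vartheta,\dots,D^{k-1}\vartheta]$. The set $\{g\in S:gR\subset S\}$ is the kernel of the action of $S$ on $R/S$, so it has finite codimension in $R$. Hence there is a nonzero univariate polynomial $\chi$ with
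$$\chi(\vartheta)R\subset S. \tag{8}$$
We fix $\bar\theta\le1/2$ such that $\chi$ has no zero in $(0,\bar\theta]$.

#### Step 3. A linear system driven by $\vartheta$

We have $D\alpha_i=\Lambda(\alpha_{i+1}-\alpha_i)$, where $\alpha_{k+1}=\vartheta$. Thus $\alpha$ is the state of a linear filter with input $\vartheta$. We lift this filter to polynomials.

By Lemma 7(b), $\mathbb R[\alpha]$ has a finite-dimensional complement $T$ in $R$ with a rational basis. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $a=(a_1,\dots,a_k)$, and put $\mathcal F_d=\mathcal P_d\oplus T$. Define $\pi:\mathcal F_d\to R$ by $a\mapsto\alpha$ on $\mathcal P_d$ and by inclusion on $T$. Every element of $R$ lies in $\pi\mathcal F_d$ for large $d$.

On $\mathcal P_d$, set
$$L_0=\Lambda\sum_{i<k}(a_{i+1}-a_i)\partial_{a_i}-\Lambda a_k\partial_{a_k},\qquad L_1=\Lambda\partial_{a_k}.$$
For each basis element $g$ of $T$, let $L_0g$ be a fixed rational preimage of $Dg$ under $\pi$, and let $L_1g=0$. For large $d$, both operators preserve $\mathcal F_d$, and
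$$\pi L_0f+\vartheta\,\pi L_1f=D\pi f. \tag{9}$$

The state space is the dual space $\mathcal F_d^*$. Define
$$(F_0(\theta)x)(f)=x(L_0f+\theta L_1f)-\nu\,x(f).$$
With respect to $\mathcal P_0\subset\dots\subset\mathcal P_d\subset\mathcal F_d$, this matrix is block triangular with constant diagonal blocks. Choose a positive integer $\nu$ that makes these blocks Hurwitz. A suitably weighted sum of their Lyapunov matrices gives a constant $Q_0$ with
$$F_0^TQ_0+Q_0F_0\prec O\quad\text{on }[0,1]. \tag{10}$$

Call $(f_0,f_1)\in\mathcal F_d^2$ a *relation* if $\pi f_0+\vartheta\,\pi f_1=0$. Let $H(\theta)x$ list the values $x(f_0+\theta f_1)$ over a rational basis of the relations. If $H(\theta)x=0$, then $x$ vanishes on $\ker\pi$ and is a functional on $\pi\mathcal F_d$. By (9), it obeys
$$x(\vartheta g)=\theta\,x(g),\qquad (F_0(\theta)x)(f)=x(Dg)-\nu\,x(g)\qquad(g=\pi f), \tag{11}$$
whenever the elements of $R$ that occur lie in $\pi\mathcal F_d$.

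We use two degrees, $d_0\le d$, both independent of $j$. The first is large enough that $L_0,L_1$ preserve $\mathcal F_{d_0}$, and that $\pi\mathcal F_{d_0}$ contains the coordinates $Y_i$ and the polynomials $g,\vartheta g,Dg,\vartheta Dg,Ng$ for $g\in\{1,N,DN\}$. The second is fixed in Step 5.

We call the restriction of $x$ to $\mathcal F_{d_0}$ its *low block*. Let $H_0(\theta)$ be defined like $H(\theta)$, using the relations in $\mathcal F_{d_0}^2$. Then $H_0x$ depends only on the low block, and $Hx=0$ implies $H_0x=0$.

#### Step 4. Selection of the initial point

Let $Y_0$ and $\theta_0$ be given by Lemma 7(c). Let $e\in\mathcal F_d^*$ be the evaluation $e(f)=(\pi f)(Y_0)$, and put $U=\operatorname{span}\{e,F_0(\theta_0)e\}$.

**Lemma 8.** We have $U\cap\ker H_0(\theta_0)=\mathbb Re$. Moreover, one can compute a rational matrix $G$ such that
$$F(\theta):=F_0(\theta)+GH_0(\theta)$$
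has the following properties. The plane $U$ is invariant under $F(\theta_0)$, with both eigenvalues equal to 1. The map induced by $F(\theta_0)$ on the low block modulo $U$ is Hurwitz.

*Proof.* All matrices are evaluated at $\theta_0$. We have $H_0e=0$. The relation that expresses $x(\vartheta)=\theta_0x(1)$ takes the value $-N(Y_0)\ne0$ at $x=F_0e$. So $H_0F_0e\ne0$, which is the first assertion.

Choose $G_1$ with $G_1H_0F_0e=-(F_0-I)^2e$, and put $F_1=F_0+G_1H_0$. Then $F_1e=F_0e$ and $F_1F_0e=2F_0e-e$. This is the required action on $U$.

Let $\Pi$ be a rational matrix whose kernel is spanned by $H_0F_0e$. We show that $(F_1,\Pi H_0)$ is detectable on the low block modulo $U$. Suppose that a complex vector $x$ of the low block satisfies $(F_1-\lambda)x\in U\otimes\mathbb C$ and $\Pi H_0x=0$, with $\operatorname{Re}\lambda\ge0$. After subtracting a multiple of $F_0e$ and then a multiple of $e$, we have $H_0x=0$ and $(F_0-\lambda)x=ce$ for a scalar $c$. By (11),
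$$x(Dg)=(\lambda+\nu)\,x(g)+c\,g(Y_0).$$
Applying this to $(\vartheta-\theta_0)N$ and to $(\vartheta-\theta_0)DN$ gives $x(N^2)=x(N\,DN)=0$. Applying it to $N^2$ then gives $c=0$. As $F_0$ is Hurwitz, $x=0$.

Detectability gives a rational $G_2$ for which $F_1+G_2\Pi H_0$ is Hurwitz on the quotient, and a search finds one. Since $\Pi H_0$ vanishes on $U$, we can take $G=G_1+G_2\Pi$. □

*Proof of Proposition 5(ii).* Let $Y(t)$ be the orbit of $Y_0$. For $t\le0$, put $\theta(t)=\theta_0$ and $x(t)=\exp(tF(\theta_0))\,e$. For $t\ge0$, put
$$\theta(t)=\vartheta(Y(t)),\qquad x(t)(f)=\exp(-\nu t)\,(\pi f)(Y(t)).$$
For $t\ge0$ we have $Hx=0$, and (9) gives $\dot x=F_0x=Fx$. Lemma 7(c) gives the bounds on $\theta$ and $\dot\theta$. Lemma 8 gives the decay as $t\to-\infty$. □

#### Step 5. Every dual solution follows the orbit

Let $(X,\Phi)$ satisfy (4). On $(-\infty,\theta_0)$, both are bilinear forms on $\pi\mathcal F_d$, and $FX=F_0X$. By (11),
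$$X(\vartheta f,g)=\theta X(f,g),\qquad \Phi(\vartheta f,g)=\theta\,\Phi(f,g), \tag{12}$$
$$-\Phi(f,g)'=X(Df,g)+X(f,Dg)-2\nu X(f,g). \tag{13}$$
Differentiating the second identity of (12) and using (13), we obtain
$$\Phi(f,g)=X(Nf,g). \tag{14}$$
These identities hold on $(-\infty,\theta_0)$ whenever the polynomials used in deriving them lie in $\pi\mathcal F_d$. Put $\mu(f)=X(f,1)$.

**Lemma 9.** For each $\ell$ and all sufficiently large $d$, independently of $j$, $\rho$ and $\nu$, we have $X(f,g)=\mu(fg)$ on $(0,\theta_0)$ for all $f,g\in R$ of degree at most $\ell$.

*Proof.* Call $\phi\in R$ *symmetric* if it has the following property. For each $\ell$ and all sufficiently large $d$, independently of $j,\rho,\nu$, every solution satisfies
$$X(\phi f,g)=X(f,\phi g)\quad\text{on }(0,\theta_0),\qquad \deg f,\deg g\le\ell .$$
The symmetric elements form an algebra, which contains $\vartheta$ by (12).

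Let $\phi$ be symmetric. By (14), $\Phi(\phi f,g)=\Phi(f,\phi g)$. Differentiate this by (13). The terms in which $\phi$ is not differentiated cancel by symmetry, and there remains
$$X\bigl((D\phi)f,g\bigr)=X\bigl(f,(D\phi)g\bigr).$$
So $D\phi$ is symmetric. Hence all of $S$ is symmetric, and by (8) so is $\chi(\vartheta)Y_i$.

By (12), the factor $\chi(\vartheta)$ acts as the function $\chi(\theta)$, which has no zero on $(0,\theta_0)$. Thus every $Y_i$ is symmetric, and so is every element of $R$. Apply this to a basis of the polynomials of degree at most $\ell$. □

The argument below involves only polynomials whose degree is bounded in terms of $D$, $h$ and $d_0$. We choose $\ell$ to cover them, take $d$ from Lemma 9, and put $n=\dim\mathcal F_d$.

*Proof of Proposition 5(i).* Suppose that the machine halts and that (3) has no solution. Take $(X,\Phi)$ from Proposition 1. We will show that $X=O$.

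*Positivity of the flux.* On $(0,\theta_0)$ we have $\mu(f^2)\ge0$. Since $\sum Y_i^2=1$, it follows that $\mu(Y^{2\beta}f^2)\le\mu(f^2)$, and hence
$$|\mu(gf_1f_2)|\le\tfrac12\|g\|_1\bigl(\mu(f_1^2)+\mu(f_2^2)\bigr). \tag{15}$$
In particular, $|\mu(gf^2)|\le\frac14\mu(\omega f^2)$ for $g=N-(1-\vartheta^2)\omega$, by a fixed representation that realizes Lemma 7(a). Likewise $\vartheta^{2m}\in\mathfrak m^{2m}$ shows that $\theta^{2m}\mu(f^2)$ is at most a constant times $\mu(\omega f^2)$. As $\theta\le1/2$, there is $c>0$ with
$$\Phi(f,f)=\mu(Nf^2)\ge\tfrac12\mu(\omega f^2)\ge c\,\theta^{2m}\mu(f^2). \tag{16}$$

*The right endpoint.* Let $Z$ be the atom of $X$ at $\theta_0$. By (4),
$$\Phi(\theta_0-)=F(\theta_0)Z+ZF(\theta_0)^T. \tag{17}$$
On the low block, the left side is positive semidefinite by (16). Pass to the low block modulo $U$, where $F(\theta_0)$ is Hurwitz. Pairing (17) with a Lyapunov matrix shows that the image of $Z$ there is zero.

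So the low blocks of $Z$ and of $\Phi(\theta_0-)$ have their ranges in $U$. Also $H_0(\theta_0)\Phi(\theta_0-)=O$, by passing to the limit in (4). Lemma 8 now gives
$$\Phi(\theta_0-)=\varphi_0\,ee^T\quad\text{on the low block} \tag{18}$$
for some $\varphi_0\ge0$.

*The interior.* Let $Y^*(\theta)$, $0\le\theta\le\theta_0$, be the orbit of $Y_0$ parameterized by the value of $\vartheta$. Then
$$(Y^*)'=-(DY)(Y^*)/N(Y^*).$$
Put $\delta=Y-Y^*(\theta)$ and $\Psi(\theta)=\sum_i\Phi(\delta_i,\delta_i)\ge0$. By (18), $\Psi(\theta_0-)=0$. By (13), (14) and Lemma 9,
$$-\Psi'=2\mu\bigl(\delta\cdot(DY+N\,(Y^*)')\bigr)-2\nu\,\mu(|\delta|^2).$$
The polynomial vector $DY+N\,(Y^*)'$ vanishes at $Y=Y^*$. It is therefore a combination of the $\delta_i$ with polynomial multipliers whose coefficients are continuous in $\theta$. By (15) and (16),
$$-\Psi'\le c_1\,\mu(|\delta|^2)\le c_2\,\theta^{-2m}\,\Psi .$$
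Gronwall's inequality gives $\Psi=0$ on $(0,\theta_0)$. So $\mu(|\delta|^2)=0$, and the Cauchy–Schwarz inequality yields $\mu(f)=f(Y^*)\mu(1)$.

The function $\varphi=\Phi(1,1)=N(Y^*)\mu(1)$ now satisfies $\varphi'=2\nu\varphi/N(Y^*)$, by (13). If $t_1$ is the time that the orbit needs to reach $\{\vartheta=0\}$, we obtain
$$\Phi(N,N)(0+)=\varphi_0\exp(-2\nu t_1)\,N(Y^*(0))^2. \tag{19}$$

*The left endpoint.* Let $Z_0$ be the atom of $X$ at $0$. Since $\Phi$ is a function, (14) gives $Z_0(N,g)=0$ for $g=N$ and $g=DN$. The atom of (13) at $0$, with $f=g=N$, then gives $\Phi(N,N)(0+)=0$. As $N(Y^*(0))>0$, (19) forces $\varphi_0=0$.

*Conclusion.* By (17) and (18), the low block of $Z$ solves a homogeneous Lyapunov equation on $U$, where both eigenvalues equal 1. So this block vanishes, and $H_0(\theta_0)Z=O$. Hence $-\Phi'=F_0X+XF_0^T$ on all of $\mathbb R$. Pairing with $Q_0$ from (10) and integrating gives $X=O$, a contradiction. □

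It remains to pass from (3) to (2).

*Proof of Theorem 3.* Take $F,H$ from Proposition 5 and substitute $\theta_0\theta$ for $\theta$, so that the parameter interval becomes $[0,1]$. Define
$$K=\begin{bmatrix}F+I\\ I\end{bmatrix},\qquad A=F-K^TK-(1-\theta)H^TH,\qquad B=K^T,\qquad C=\begin{bmatrix}F\\ I\\ I\end{bmatrix}. \tag{20}$$
The degrees are as stated. The identity $K^TK=C^TC+F+F^T$ gives Assumption 1. With $w_1=w-Kx$ and $w_2=\sqrt{1-\theta}\,Hx$, it also gives
$$2x^T(Ax+Bw)+|Cx|^2-|w|^2=-|w_1|^2-2|w_2|^2. \tag{21}$$
Since $C^TC\succeq I$, the pair $P=(1+\varepsilon)I$, $v=1+\varepsilon$ is feasible for every $\varepsilon>0$. Thus $v_{\rm sys}\le v_{\rm opt}\le1$.

Suppose that the machine halts, and fix $\rho>0$. Proposition 5(i) gives $Q$ and $c>0$ with
$$F^TQ+QF\pm\rho Q'\preceq(1-\theta)H^TH-cI.$$
Note that $Ax+Bw=Fx+K^Tw_1-\sqrt{1-\theta}\,H^Tw_2$. For $P=I+\varepsilon Q$ and $v=1$, the quadratic form in (2) is therefore at most
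$$-|w_1|^2-(2-\varepsilon)|w_2|^2-\varepsilon c|x|^2+\varepsilon c_1|x|\,(|w_1|+|w_2|).$$
This is negative definite for small $\varepsilon$. By compactness $v$ can then be lowered, which proves (i).

Suppose that the machine does not halt. Take $\theta(t)$ and $x(t)$ from Proposition 5(ii). After the substitution we have $|\dot\theta|\le1$. With $w=Kx$, the function $x$ solves (1) and $w_1=w_2=0$. Integrating (21) over $\mathbb R$ gives $\|z\|_2=\|w\|_2\ne0$.

Now start from rest at time $-t_0$ with the same input. The output changes by a free response, whose $L_2$-norm is $O(|x(-t_0)|)$ by Assumption 1(b). Letting $t_0\to\infty$ gives $v_{\rm sys}(1)\ge1$, which proves (ii). □

## 4. EXAMPLE

Steps 3–5 can be followed by hand in dimension two. For $\varepsilon\ge0$, let
$$F_0=\begin{bmatrix}-1&0\\-\varepsilon&-2\end{bmatrix},\qquad H(\theta)=\begin{bmatrix}\theta&-1\end{bmatrix},\qquad F=F_0-\frac1{1+\varepsilon}\begin{bmatrix}4\\9+5\varepsilon\end{bmatrix}H,$$
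and define the plant by (20). Both eigenvalues of $F(1)$ equal 1. A nonzero solution that keeps $Hx=0$ forces the flow $\dot\theta=-(\theta+\varepsilon)$.

For $\varepsilon=0$, the orbit $\theta=\exp(-t)$ stays in $[0,1]$. Hence $v_{\rm sys}(\rho)=v_{\rm opt}(\rho)=1$ for $\rho\ge1$.

For $\varepsilon>0$, the orbit leaves the interval. For a dual solution, (4) gives $\Phi_{11}=(\theta+\varepsilon)X_{11}$ and $\Phi_{11}'=2X_{11}$ on $(-\infty,1)$. So $X$ vanishes there. Its atom at $1$ then solves a homogeneous Lyapunov equation and vanishes too. Hence $v_{\rm opt}(\rho)<1$ for every $\rho$.

The rate margin thus jumps from at most one to infinity, according to whether an orbit of a hidden flow converges to an equilibrium. Here that question is trivial. In Theorem 3 it is the halting problem.

## 5. CONCLUSION

We have shown that robust $H_\infty$ analysis of polynomially parameterized systems is undecidable once a single parameter may vary at a bounded rate. This holds both for the true gain and for its standard LMI bound. Under Assumption 1, region division retains an a priori error bound. It cannot be completed to a terminating test of a given performance level, and neither can any other method.

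The construction uses a cubic matrix $A(\theta)$, and we have not estimated its state dimension. The proof does not cover systems that are affine in the parameter. Nor does it cover the stability inequality $P\succ O$, $A^TP+PA\pm\rho P'\prec O$ without a performance channel. We leave both questions open.
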